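# Fast synapses and common noise in integrate-and-fire networks: renormalization and collapse of the rate feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic Fokker–Planck equation of Hambly, Petronilia, Reisinger and Søjmark for integrate-and-fire neurons with common noise. We take constant total noise intensity, drift $\beta(x)+h(\mathfrak f_t)$ and correlation parameter $\lambda r(\mathfrak f_t)$, where $\mathfrak f$ is the spike transmission rate and $r$ is positive at positive rates. We ask what remains of these feedbacks as the transmission time $\varepsilon$ tends to zero. The answer is governed by $\Lambda=\lim\lambda^2\log(1/\varepsilon)$. If $\Lambda=\infty$, as for every fixed $\lambda>0$, the rate tends to zero in measure, and a network with sublinear $h$ converges to an uncoupled population. If $\Lambda<\infty$, and $r$ and the initial density are regular, the limit is a deterministic Fokker–Planck equation with a renormalized feedback function, for as long as that equation has a continuous firing rate. The transmission rate itself converges in law to the terminal value of a forward–backward SDE, and the renormalized feedback is the average of $h$ under this law.

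## 1 Introduction

In mean-field models of spiking neurons, each cell feels the others through the population firing rate. Synaptic transmission is fast, so it is customary to treat it as instantaneous and to insert the probability flux across the threshold directly into the coefficients [2, 3]. When the neurons share part of their noise, this flux ceases to exist. Hambly, Petronilia, Reisinger and Søjmark [10] therefore pass the cumulative spike count $F$ through a kernel, and obtain a well-posed mean-field limit. In their model, both the drift and the correlation may depend nonlinearly on the resulting spike transmission rate.

With the threshold at $0$, we study their equation in the form
$$
\begin{aligned}
dV_t&=\Big(\tfrac12\partial_{xx}V_t-\partial_x\big[(\beta(x)+h(\mathfrak f_t))V_t\big]+\mathfrak r_t\,\mu_{\rm res}\Big)dt-\lambda\, r(\mathfrak f_t)\,\partial_xV_t\,dW^0_t,\\
\mathfrak f_t&=\int_0^t\mathfrak K_\varepsilon(t-s)\,dF_s,\qquad \mathfrak r_t=\int_0^tp_{\rm ref}(t-s)\,dF_s,\qquad \mathfrak K_\varepsilon=\varepsilon^{-1}\mathfrak K(\cdot/\varepsilon).
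\end{aligned}\tag{1.1}
$$
Here $V_t$ is the membrane potential density on $(-\infty,0)$, $p_{\rm ref}$ is the density of the refractory period, and $\mu_{\rm res}$ is the law of the reset position. A bounded $h$ describes saturating synapses. A non-constant $r$ describes shared fluctuations whose strength depends on the activity of the network.

For each $\varepsilon>0$, the terms $h(\mathfrak f_t)$ and $r(\mathfrak f_t)$ are harmless. As $\varepsilon\downarrow0$, they become nonlinear functions of a measure which need not have a density. *What does a nonlinear rate feedback mean when the synapses are fast?*

### 1.1 Fast synapses and existing literature

Limits of vanishing transmission time have been studied for linear feedback. Delarue, Inglis, Rubenthaler and Tanré [5] remove a delay in the absence of common noise. Closest to our question, Hambly, Petronilia, Reisinger, Rigger and Søjmark [9] shrink the kernel in a model with common noise and absorption, and show that limit points solve the equation with instantaneous feedback. In [9], the drift is linear in the rate and the correlation does not depend on it. Only the integral of $\mathfrak f$ enters the dynamics there, whereas we need its pointwise values.

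For uncoupled Brownian particles with constant correlation, the conditional law of a hitting time given the common noise is singular. Krylov [11] proved this under a restriction on the noise intensities, and Benjamini and Shamov [1] proved it on a half-line without that restriction. Taillefumier and Magnasco [15] discuss such rough first-passage problems in connection with neural coding. These results do not cover a correlation which reacts to the firing or which tends to zero.

The structure that we find has its closest relative in the two-dimensional stochastic heat equation with logarithmically attenuated noise. In the linear subcritical case, Caravenna, Sun and Zygouras [4] obtained lognormal limits. Dunlap and Gu [7] discovered that the nonlinear case is described by a forward–backward SDE, and Dunlap and Graham [6] interpreted the associated PDE as a renormalization flow; see also [8].

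### 1.2 A renormalized Fokker–Planck equation

The following heuristic identifies the relevant scale. If $V_s(x)\approx2f|x|$ near the threshold, a small common displacement $\delta$ at time $s$ changes the flux at a slightly later time $t$ by the fraction $\delta\sqrt{2/(\pi(t-s))}$. This corresponds to the inverse square root decay of the frequency response, familiar from [2]. The square of this kernel diverges logarithmically, so all time scales between $\varepsilon$ and $1$ contribute equally. The effective strength of the common noise is therefore
$$
\Lambda=\lim_{\varepsilon\downarrow0}\lambda^2\log(1/\varepsilon).
$$

Suppose that $\Lambda<\infty$. Then $\lambda\to0$, and the stochastic term in (1.1) disappears. Nevertheless, if the macroscopic firing rate at time $t$ is $a$, we show that $\mathfrak f_t$ converges in law to the terminal value of
$$
d\Xi_q=\Xi_q\Big(\frac2\pi\,\mathbb E\big[r(\Xi_\Lambda)^2\,\big|\,\mathcal B_q\big]\Big)^{1/2}dB_q,\qquad \Xi_0=a,\quad 0\le q\le\Lambda,\tag{1.2}
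$$
where $B$ is a Brownian motion with filtration $(\mathcal B_q)$. The variable $q$ runs from slow to fast time scales. The equation looks ahead because the noise acting at every scale is set by the rate at the fastest one. The limiting density solves the deterministic equation in which $h(a)$ is replaced by $\mathbb E\,h(\Xi_\Lambda)$.

This is Theorem 2.5. It needs some regularity of $r$ and $V_0$, and it holds as long as the limiting equation has a continuous firing rate. That condition always holds for bounded $h$.

If $\Lambda=\infty$, the spikes are transmitted on a vanishing fraction of the time axis. A feedback with asymptotic slope $\alpha$ then acts as $h(0)+\alpha\mathfrak f$, and for $\alpha=0$ the network decouples (Theorem 2.7). This happens even when $r(0)=0$. In that case the common noise is absent from the limit, yet it has removed the feedback.

### 1.3 Key contributions and overview of the approach

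To our knowledge, these are the first fast-synapse limits with common noise in which the drift is nonlinear in the rate or the correlation depends on it.

For $\Lambda<\infty$, we first show that the density has an approximately linear profile at every small spatial scale down to $\sqrt\varepsilon$, with a random slope that depends on the scale. This reduces the boundary layer to a scalar approximate martingale. We take from [6, 7] the idea of following such a martingale in logarithmic time. We identify its quadratic variation by Itô's formula for the renormalization flow and a Grönwall inequality across scales.

For $\Lambda=\infty$, the difficulty is that the correlation may switch itself off in response to the firing. We prove an estimate which holds for every adapted correlation process, by telescoping logarithms of Laplace transforms of the density.

We do not treat state-dependent total noise intensity, or times after a blow-up of the limiting rate. When $\Lambda=\infty$ and $\alpha\ne0$, we prove that the feedback linearizes, but we do not identify the limit of the density.

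## 2 Main results

Fix $T>0$. Let $W^0$ and $W$ be Brownian motions. Let $X_0$ have density $V_0$, let the $\varsigma_k$ have density $p_{\rm ref}$, and let the $-\xi_k$ have law $\mu_{\rm res}$. All these objects are independent. We write $(\mathcal F_t)$ for the completed filtration of $W^0$ and $L=\log(1/\varepsilon)$, with $\varepsilon\le1/2$.

It is convenient to open the feedback loop. An *input* is a pair $(\mathfrak h,\rho)$ of $(\mathcal F_t)$-progressive processes with $\mathbb E\int_0^T|\mathfrak h_t|dt<\infty$ and $0\le\rho\le\bar\rho$ for some constant $\bar\rho<1$. No estimate will depend on $\bar\rho$. An input drives the neuron
$$
\begin{aligned}
dX_t&=\mathbf 1_{\{X_t<0\}}\big(\beta(X_t)dt+dY_t\big)-d\sum_{k\ge1}\xi_k\mathbf 1_{\{\tau_k+\varsigma_k\le t\}},\\
Y_t&=\int_0^t\mathfrak h_s\,ds+\int_0^t\rho_s\,dW^0_s+\int_0^t\sqrt{1-\rho_s^2}\,dW_s,
\end{aligned}\tag{2.1}
$$
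where $\tau_k$ is the $k$-th time that $X$ reaches $0$ from below. The *response* to the input is
$$
\nu_t=\mathbb P[X_t\in\cdot\,,\,X_t<0\mid W^0],\qquad F_t=\sum_{k\ge1}\mathbb P[\tau_k\le t\mid W^0],
$$
with $\mathfrak f$ and $\mathfrak r$ defined from $F$ as in (1.1).

### 2.1 Assumptions and Notation

**Assumption 2.1** (Standing assumptions).

1. The function $\beta$ is $C^2$ with bounded first and second derivatives, and $h:[0,\infty)\to\mathbb R$ is Lipschitz.
2. The function $r:[0,\infty)\to[0,1]$ is Lipschitz and positive on $(0,\infty)$, and $\lambda=\lambda_\varepsilon\in[0,1)$.
3. The probability densities $\mathfrak K$ and $p_{\rm ref}$ belong to $W^{1,1}(\mathbb R_+)$ and vanish at $0$. Moreover, $\int_0^\infty z(\mathfrak K+|\mathfrak K'|)(z)\,dz<\infty$.
4. The law $\mu_{\rm res}$ has compact support in $(-\infty,0)$, and $V_0\in L^2(-\infty,0)$ is the density of a sub-Gaussian law.

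Under these conditions, [10, Theorems 2.3 and 2.5–2.7] give a unique strong solution $(\nu^\varepsilon,F^\varepsilon)$ of (1.1) in the class specified there. It is the mean-field limit of the finite network, and it is the response to its own input $(h(\mathfrak f^\varepsilon),\lambda r(\mathfrak f^\varepsilon))$.

We write $(\nu^\varepsilon,F^\varepsilon)\to(\nu,F)$ if, in probability, $\sup_{t\le T}|F^\varepsilon_t-F_t|\to0$ and $\langle\nu^\varepsilon_t,\phi\rangle\to\langle\nu_t,\phi\rangle$ for each $t\le T$ and each bounded continuous $\phi$.

Let $\mathcal G$ be the class of bounded continuous functions $g$ on $[0,\infty)$ which are $C^4$ on $(0,\infty)$ and satisfy $|(a\partial_a)^kg(a)|\le C(1\wedge a)$ for $1\le k\le4$. It contains $C_c^\infty([0,\infty))$. The next assumption is used only when $\Lambda<\infty$.

**Assumption 2.2** (Regularity).

1. We have $r^2\in\mathcal G$ and $|(a\partial_a)^kr^2|\le Cr^2$ for $1\le k\le4$.
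2. There is $f_0\ge0$ such that $\big|V_0(x)-2f_0|x|\big|\le Cx^2$ for all $x<0$.

For example, $r(a)=(r_0+r_1a)/(1+a)$ is allowed whenever $r_0,r_1\in[0,1]$ are not both zero.

### 2.2 The Critical Window

We first describe the limiting objects. Assumptions 2.1 and 2.2 are in force in this subsection.

**Proposition 2.3** (Renormalization flow). *For all $a,\Lambda\in[0,\infty)$, equation (1.2) has a unique strong solution $\Xi^{a,\Lambda}$. For continuous $g$ of polynomial growth, the function*
$$
\mathcal R_\Lambda g(a):=\mathbb E\,g(\Xi^{a,\Lambda}_\Lambda)
$$
*is finite and continuous. Moreover:*

1. *$\mathcal R_\Lambda$ fixes affine functions and does not increase Lipschitz constants.*
2. *For $g\in\mathcal G$, the functions $g_q=\mathcal R_qg$ and $\theta_q=\mathcal R_q(r^2)$ are classical solutions, for $a>0$, of*
$$
\partial_q\theta_q=\tfrac1\pi a^2\theta_q\theta_q'',\qquad \partial_qg_q=\tfrac1\pi a^2\theta_qg_q''.\tag{2.2}
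$$
*Both $g_q$ and $a^2g_q''$ are bounded and Lipschitz in $a\ge0$, locally uniformly in $q$. Their values at $a=0$ are $g(0)$ and $0$.*
3. *If $h(a)/a\to\alpha$ as $a\to\infty$, then $\mathcal R_\Lambda h(a)\to h(0)+\alpha a$ as $\Lambda\to\infty$.*

For a Lipschitz function $H$, consider the deterministic equation
$$
\begin{aligned}
\partial_tV&=\tfrac12\partial_{xx}V-\partial_x\big[(\beta+H(f(t)))V\big]+(p_{\rm ref}*f)(t)\,\mu_{\rm res},\\
V_t(0)&=0,\qquad f(t)=-\tfrac12\partial_xV_t(0).
\end{aligned}\tag{2.3}
$$
We interpret it probabilistically. A *regular solution* on $[0,T]$ is a triple $(\nu,F,f)$ such that $f$ is deterministic and continuous, $(\nu,F)$ is the response to $(H(f),0)$, and $F'=f$.

**Proposition 2.4** (The limiting equation). *Equation (2.3) has at most one regular solution on $[0,T]$. It has one if $H$ is bounded or if $T$ is small enough.*

A restriction of this kind is to be expected, since linear excitatory feedback can cause blow-up [3].

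**Theorem 2.5** (Renormalized limit). *Suppose that $\lambda^2L\to\Lambda\in[0,\infty)$ as $\varepsilon\downarrow0$, and that (2.3) with $H=\mathcal R_\Lambda h$ has a regular solution $(\nu,F,f)$ on $[0,T]$. Then:*

1. *$(\nu^\varepsilon,F^\varepsilon)\to(\nu,F)$.*
2. *For $0<t_1<\dots<t_m\le T$, the vector $(\mathfrak f^\varepsilon_{t_1},\dots,\mathfrak f^\varepsilon_{t_m})$ converges in law to a vector with independent entries, whose $i$-th entry is distributed as $\Xi_\Lambda^{f(t_i),\Lambda}$.*
3. *For every continuous $g$ of polynomial growth,*
$$
\sup_{t\le T}\Big|\int_0^tg(\mathfrak f^\varepsilon_s)\,ds-\int_0^t\mathcal R_\Lambda g(f(s))\,ds\Big|\to0\quad\text{in probability}.
$$

The limit does not depend on $\mathfrak K$. At $\Lambda=0$ it is the usual equation with feedback $h$. If $r\equiv1$, then $\mathcal R_\Lambda h(a)=\mathbb E\,h(ae^{sZ-s^2/2})$, where $Z$ is standard normal and $s^2=2\Lambda/\pi$. For general $r$, Jensen's inequality shows that concave feedbacks are lowered and convex ones are raised.

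### 2.3 Collapse above the Critical Window

Only Assumption 2.1 is needed here. The first result says that an appreciable transmission rate and an appreciable correlation can rarely coexist, however the correlation is controlled.

**Theorem 2.6** (Rate and correlation exclude each other). *For every input with $\mathbb E\int_0^T|\mathfrak h_t|dt\le M$, and all $a,b\in(0,1]$,*
$$
\mathbb E\operatorname{Leb}\{t\le T:\mathfrak f_t\ge a,\ \rho_t\ge b\}\le C\,(a^2b^2L)^{-1/4}.
$$
*The constant $C$ depends only on $M$, $T$, $\beta$, $\mathfrak K$, $p_{\rm ref}$ and $\mu_{\rm res}$.*

**Theorem 2.7** (Collapse of the feedback). *Suppose that $\lambda^2L\to\infty$. Then $\mathfrak f^\varepsilon\to0$ in $dt\otimes\mathbb P$-measure. If $h(a)/a\to\alpha$ as $a\to\infty$, then*
$$
\mathbb E\int_0^T\big|h(\mathfrak f_t^\varepsilon)-h(0)-\alpha\mathfrak f_t^\varepsilon\big|\,dt\to0.\tag{2.4}
$$
*If moreover $\alpha=0$ and $\lambda\to\lambda_0\in[0,1)$, then $(\nu^\varepsilon,F^\varepsilon)$ converges to the response to the constant input $(h(0),\lambda_0r(0))$.*

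Proposition 2.3(3) shows that the two regimes match.

### 2.4 Overview of the rest of the paper

Section 3 treats the driven neuron and the flow (2.2). Section 4 studies the boundary layer and proves Proposition 2.4. Theorem 2.5 is proved in Section 5. Section 6, which relies only on Section 3.1, proves Theorems 2.6 and 2.7.

## 3 Properties of the Driven Neuron and of the Flow

### 3.1 The Response to an Input

Let $J_t$ be the number of spikes up to time $t$. It is at most $\bar J=\min\{n:\varsigma_1+\dots+\varsigma_n>T\}$, which is integrable and independent of $W^0$. Hence, for every input and almost surely,
$$
\int_0^T\mathfrak f_t\,dt\le F_T\le\mathbb E\bar J,\qquad \mathfrak r_t\le\|p_{\rm ref}\|_\infty\mathbb E\bar J.\tag{3.1}
$$
Given $W^0$, the noise in (2.1) is non-degenerate. The $\tau_k$ therefore have no conditional atoms, and $F$ is continuous.

As in [10], apply Itô's formula to $\phi(X_t)\mathbf 1_{\{X_t<0\}}$ and condition on $W^0$. Since $(\xi_k,\varsigma_k)$ is independent of $(\tau_k,W^0)$, this gives
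$$
\begin{aligned}
d\langle\nu_t,\phi\rangle={}&\big\langle\nu_t,\tfrac12\phi''+(\beta+\mathfrak h_t)\phi'\big\rangle dt+\rho_t\langle\nu_t,\phi'\rangle dW^0_t\\
&+\langle\mu_{\rm res},\phi\rangle\mathfrak r_t\,dt-\phi(0)\,dF_t
\end{aligned}\tag{3.2}
$$
for smooth, rapidly decreasing $\phi$ on $(-\infty,0]$. Time-dependent test functions produce the usual additional term.

Equation (2.1) can be solved path by path. Thus $X$ is a measurable function of $Y\in C[0,T]$ and of the marks $\mathcal M=(X_0,(\xi_k),(\varsigma_k))$.

**Lemma 3.1** (Continuity in the driving path). *Let $Y=I+B$, where $B$ is a Brownian motion, $I$ has a square integrable derivative, and $I,B,\mathcal M$ are independent. For fixed $t$ and bounded continuous $\phi$, the map*
$$
(Y,\mathcal M)\mapsto\big(\phi(X_t)\mathbf 1_{\{X_t<0\}},J_t\big)
$$
*is almost surely continuous at $(Y,\mathcal M)$.*

*Proof.* By the Cameron–Martin theorem we may take $I=0$. Almost surely, $t$ is neither a spike time nor a reset time. By the strong Markov property, the solution of $dx=\beta(x)dt+dY$, continued past any spike time, immediately takes positive values. Solutions of this equation depend continuously on $Y$, the starting time and the starting point. By induction, the finitely many spike and reset times before $t$ vary continuously, and no new ones appear under small perturbations. The claim follows. ∎

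### 3.2 The Renormalization Flow – Proof of Proposition 2.3

**Step 1: the PDE.** Put $y=\log a$, $\mathcal L=\pi^{-1}(\partial_y^2-\partial_y)$ and $\vartheta(y)=r(e^y)^2$. Fix $Q>0$. The problem
$$
\partial_q\theta^n=\theta^n\mathcal L\theta^n,\qquad \theta^n_0=\vartheta+1/n
$$
has a classical solution with values in $[1/n,2]$. To obtain it, truncate the coefficient outside this interval, apply the existence theorem for uniformly parabolic quasilinear Cauchy problems [13, Theorem V.8.1], and use the maximum principle.

Since $|\mathcal L\vartheta|\le C\vartheta$, the functions $e^{\pm Cq}(\vartheta+1/n)$ are a supersolution and a subsolution of the linear equation $\partial_qu=\theta^n\mathcal Lu$. We also have $|\vartheta'|\le C\vartheta$. Consequently, on $[0,Q]\times[y_0-3,y_0+3]$, the function $\theta^n$ is comparable to $m=\vartheta(y_0)+1/n$, uniformly in $n$ and $y_0$.

The function $\tilde\theta(q,y)=m^{-1}\theta^n(q/m,y)$ solves the same equation for $q\le mQ\le2Q$. On the rescaled cylinder it is bounded above and below, and its initial value is bounded in $C^4$. The Krylov–Safonov estimate [12], followed by the local Schauder estimates [13, Chapter IV], bounds $\tilde\theta$ in a parabolic $C^{2+\gamma}$ norm on $|y-y_0|\le2$. These estimates hold up to the initial time, and their constants stay bounded as the time interval shrinks. In particular, $|\partial_y\theta^n|\le C\theta^n$.

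For $g\in\mathcal G$, let $g^n$ be the bounded solution of $\partial_qu=\theta^n\mathcal Lu$ with initial value $g(e^y)$. As $\mathcal Le^y=0$, the maximum principle gives $|g^n-g(0)|\le C(1\wedge e^y)$. Apply the Schauder estimates of order $3+\gamma$ to $g^n-g(0)$, in the same rescaled time. This yields
$$
|\partial_y^kg^n|\le C(1\wedge e^y),\qquad 1\le k\le3.
$$
Passing to a subsequence, we obtain classical solutions $\theta_q,g_q$ of (2.2) satisfying the same bounds. Since $\partial_a=e^{-y}\partial_y$ and $a^2\partial_a^2=\pi\mathcal L$, they have the regularity stated in (2).

**Step 2: the forward–backward equation.** For $a=0$, the only solution is $0$. For $a>0$, consider
$$
d\Xi_q=\Xi_q\big(\tfrac2\pi\theta_{\Lambda-q}(\Xi_q)\big)^{1/2}dB_q,\qquad\Xi_0=a.\tag{3.3}
$$
The equation for $\log\Xi$ has bounded Lipschitz coefficients, so (3.3) has a unique strong solution. By Itô's formula, $g_{\Lambda-q}(\Xi_q)$ is a martingale. Taking $g=r^2$ shows that $\Xi$ solves (1.2). For general $g\in\mathcal G$, we get $g_\Lambda(a)=\mathbb Eg(\Xi_\Lambda)$.

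For uniqueness we use the decoupling argument of [14]. Let $\Xi$ be any solution of (1.2), and put
$$
\Theta_q=\mathbb E[r(\Xi_\Lambda)^2\mid\mathcal B_q],\qquad\Delta_q=\Theta_q-\theta_{\Lambda-q}(\Xi_q).
$$
Itô's formula gives
$$
\Delta_q=\frac1\pi\,\mathbb E\Big[\int_q^\Lambda\Xi_u^2\,\theta''_{\Lambda-u}(\Xi_u)\,\Delta_u\,du\,\Big|\,\mathcal B_q\Big].
$$
Since $a^2\theta''$ is bounded, Grönwall's inequality gives $\Delta=0$. Hence $\Xi$ solves (3.3).

The solution is a martingale, with $\mathbb E\,\Xi_\Lambda^p\le a^pe^{p(p-1)\Lambda/\pi}$ for $p\ge1$. It is increasing in $a$ by pathwise uniqueness, so $\mathbb E|\Xi^{a,\Lambda}_\Lambda-\Xi^{a',\Lambda}_\Lambda|=|a-a'|$. This proves (1) and the continuity of $\mathcal R_\Lambda g$.

**Step 3: large $\Lambda$.** Fix $\eta>0$ and let $A=\{\min_{q\le\Lambda}\Theta_q\le\eta\}$. Optional stopping gives $\mathbb E[r(\Xi_\Lambda)^2;A]\le\eta$. Outside $A$, the quadratic variation of $\log\Xi$ is at least $2\eta\Lambda/\pi$. Since $\Xi^{1/2}\exp(\frac18\langle\log\Xi\rangle)$ is a martingale,
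$$
\mathbb E[\Xi_\Lambda^{1/2};A^c]\le a^{1/2}e^{-\eta\Lambda/(4\pi)}.
$$
Thus $r(\Xi_\Lambda)^2\wedge\Xi_\Lambda^{1/2}\to0$ in $L^1$. As $\mathbb E\,\Xi_\Lambda=a$ and $r>0$ on $(0,\infty)$, it follows that $\Xi_\Lambda\to0$ in probability. Applying this to the sublinear function $x\mapsto h(x)-h(0)-\alpha x$ proves (3). ∎

## 4 The Boundary Layer at the Firing Threshold

Throughout this section, Assumption 2.2(2) holds and the input satisfies
$$
\rho\le\lambda,\qquad\lambda^2L\le M,\qquad\int_0^T\mathfrak h_t^4\,dt\le M\quad\text{almost surely}.\tag{4.1}
$$
We fix $p\ge2$ and write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm. Constants may depend on $p$, $M$, $T$ and the data, and $\varepsilon$ is small in terms of these.

Let $G_v$ be the centred Gaussian density of variance $v$. We use repeatedly that
$$
|G_v^{(k)}|\le Cv^{-k/2}G_{2v},\qquad G_v\le\sqrt{v'/v}\;G_{v'}\quad(v\le v'),
$$
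and that $(1+|x|)G_v\le CG_{2v}$ for bounded $v$. Set
$$
U_t(v)=\langle\nu_t,G_v'\rangle,\qquad\Gamma_t(v)=v^{-1/2}\langle\nu_t,G_v\rangle,\qquad\omega(v)=\lambda+v^{1/4}.
$$
For $x<0$, $G_v'(x)$ is the density at time $v$ of the first passage of a Brownian motion from $x$ to $0$. Thus $U_t(v)\ge0$ forecasts the firing rate at time $t+v$.

If $\phi_w$ solves $\partial_w\phi=\frac12\phi''$, then (3.2) gives, for $s\le t$,
$$
\langle\nu_t,\phi_0\rangle=\langle\nu_s,\phi_{t-s}\rangle-\int_s^t\phi_{t-u}(0)\,dF_u+\int_s^t\langle\mu_{\rm res},\phi_{t-u}\rangle\mathfrak r_u\,du+\mathcal D+\mathcal S,\tag{4.2}
$$
where
$$
\mathcal D=\int_s^t\langle\nu_u,(\beta+\mathfrak h_u)\phi'_{t-u}\rangle du,\qquad\mathcal S=\int_s^t\rho_u\langle\nu_u,\phi'_{t-u}\rangle dW^0_u.
$$
Put $\ell(w)=\sup_{u\le T}\|\langle\nu_u,(1+|x|)|\phi_w'|\rangle\|_p$. The Hölder, Burkholder–Davis–Gundy and Minkowski inequalities give
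$$
\|\mathcal D\|_p\le C\Big(\int_0^{t-s}\ell^{4/3}\Big)^{3/4},\qquad\|\mathcal S\|_p\le C\lambda\Big(\int_0^{t-s}\ell^2\Big)^{1/2}.\tag{4.3}
$$
These two bounds do not require $\phi$ to solve the heat equation.

### 4.1 Moment Bounds and the Linear Profile

**Lemma 4.1** (Moments). *For $0<v\le1$, we have $\sup_{t\le T}\|\Gamma_t(v)\|_p\le Cv^{-C\lambda^2}$. In particular, $\|\Gamma_t(v)\|_p\le C$ for all $v\ge\varepsilon$.*

*Proof.* Let $\mathsf m(v)=\sup_{t\le T,\,v'\ge v}\|\Gamma_t(v')\|_p$, which is at most $1/v$. For $v\le1$, use (4.2) with $s=0$ and
$$
\phi_w(x)=G'_{2v+w}(x-\sqrt v).
$$
On $(-\infty,0]$ we have $\phi_w\ge0$, so the $dF$ term can be dropped. We also have there
$$
\phi_0\ge cv^{-1/2}G_v,\qquad(1+|x|)|\phi_w'|\le C(v+w)^{-1}G_{8(v+w)}.
$$
Hence $\ell(w)\le C(v+w)^{-1/2}\mathsf m(v+w)$.

The initial term is bounded because $V_0\le C(|x|+x^2)$. The reset term is bounded by (3.1), since $\mu_{\rm res}$ is supported away from $0$. By (4.3) and Jensen's inequality for the finite measure $w^{-2/3}dw$,
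$$
\mathsf m(v)^2\le C+C\int_v^{T+1}\big(w^{-2/3}+\lambda^2w^{-1}\big)\,\mathsf m(w)^2\,dw.
$$
Grönwall's inequality gives the first claim. The second follows from $\lambda^2L\le M$. ∎

The next lemma says that, at scale $\sqrt v$, the measure $\nu_t$ is close to $2U_t(v)|x|\,dx$.

**Lemma 4.2** (Linear profile). *Let $\varepsilon\le v\le1$, and let $\psi\in C^1((-\infty,0])$ satisfy $|\psi|+\sqrt v\,|\psi'|\le v^{-1/2}G_{4v}$. Put $\bar\psi=2\int_{-\infty}^0|x|\psi(x)dx$. Then*
$$
\sup_{t\le T}\big\|\langle\nu_t,\psi\rangle-\bar\psi\,U_t(v)\big\|_p\le C\omega(v).
$$

*Proof.* We have $\overline{G_v'}=1$ and $|\bar\psi|\le C$. Subtracting $\bar\psi G_v'$, we may therefore assume $\bar\psi=0$, at the cost of a constant in the bound on $\psi$.

Extend $\psi$ to an odd function and let $\phi_w=G_w*\psi$, so that $\phi_w(0)=0$. The moments of $\psi$ of orders $0$, $1$ and $2$ vanish. Integrating three times from infinity gives $\psi=\Psi'''$ with $|\Psi|\le CvG_{4v}$. Therefore
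$$
\begin{aligned}
|\phi_w|&\le Cvw^{-3/2}G_{6w},&|\phi_w'|&\le Cvw^{-2}G_{6w}&&(w\ge v),\\
|\phi_w|&\le Cv^{-1/2}G_{5v},&|\phi_w'|&\le Cv^{-1}(G_{5v}+G_w)&&(w\le v).
\end{aligned}
$$
The term $G_w$ comes from the jump of $\psi$ at $0$. For small $\varepsilon$, the exponent in Lemma 4.1 satisfies $C\lambda^2\le1/2$, so $w^{1/2-C\lambda^2}\le Cv^{1/2}$ when $w\le v$. Lemma 4.1 now gives, in both ranges,
$$
\ell(w)\le Cv(v+w)^{-3/2}.
$$

Apply (4.2) with $s=0$. By (4.3), $\|\mathcal D\|_p\le Cv^{1/4}$ and $\|\mathcal S\|_p\le C\lambda$. The reset term is $O(v)$. Since $\int_{-\infty}^0|x|\phi_t\,dx=0$, Assumption 2.2(2) gives
$$
|\langle\nu_0,\phi_t\rangle|\le C\int x^2|\phi_t|\,dx\le C\sqrt v.
$$
To deal with the lack of smoothness at $w=0$, apply this argument to $\phi_{w+\eta}$ and let $\eta\downarrow0$. The limit is justified by bounded convergence, as $\nu_t$ does not charge $0$. ∎

Apply the lemma to constant multiples of $G'_{v'}$, $\sqrt v\,G_v''$ and $v^{-1/2}G_v$. For $\varepsilon\le v\le1$ and $v\le v'\le2v$, we obtain
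$$
\|U_t(v')-U_t(v)\|_p\le C\omega(v),\tag{4.4}
$$
$$
\big\|\sqrt v\,\langle\nu_t,G_v''\rangle-\sqrt{2/\pi}\,U_t(v)\big\|_p+\big\|\Gamma_t(v)-\sqrt{2/\pi}\,U_t(v)\big\|_p\le C\omega(v).\tag{4.5}
$$
Next, take $\phi_w=G'_{v+w}$ in (4.2). It vanishes at $0$ and has $\ell(w)\le C(v+w)^{-1/2}$. Together with (4.3) and (4.4), this gives
$$
\|U_t(v)-U_s(v)\|_p\le C\omega(v)\qquad\text{for }|t-s|\le v.\tag{4.6}
$$

**Lemma 4.3** (The transmission rate). *For $t\le T$,*
$$
\|\mathfrak f_t-U_t(\varepsilon)\|_p\le C\Big(\omega(\varepsilon)+\frac{\varepsilon}{\varepsilon+t}\Big).
$$
*In particular, $\|\mathfrak f_t\|_p\le C$.*

*Proof.* Use (3.2) with $\chi=\sqrt{2\pi\varepsilon}\,G_\varepsilon$, which equals $1$ at the origin. Integrate against $\mathfrak K_\varepsilon(t-u)$ and integrate by parts. This gives
$$
\mathfrak f_t=\int_0^t\Big(\tfrac12\mathfrak K_\varepsilon(t-u)\langle\nu_u,\chi''\rangle-\mathfrak K_\varepsilon'(t-u)\langle\nu_u,\chi\rangle\Big)du+\mathfrak K_\varepsilon(t)\langle\nu_0,\chi\rangle+\mathcal E,
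$$
where $\mathcal E$ collects the drift, noise and reset terms. For the test function $\mathfrak K_\varepsilon(w)\chi$, we have $\ell(w)\le C\sqrt\varepsilon\,\mathfrak K_\varepsilon(w)$, and the reset term is exponentially small. Hence $\|\mathcal E\|_p\le C\omega(\varepsilon)$ by (4.3).

Write $u=t-\varepsilon z$. By (4.5) and repeated use of (4.6), both $\frac12\langle\nu_u,\chi''\rangle$ and $(2\varepsilon)^{-1}\langle\nu_u,\chi\rangle$ lie within $C(1+z)\omega(\varepsilon)$ of $U_t(\varepsilon)$ in $L^p$. By the moment condition on $\mathfrak K$, the integral above equals
$$
U_t(\varepsilon)\Big(\int_0^{t/\varepsilon}\mathfrak K-2\mathfrak K(t/\varepsilon)\Big)
$$
up to an error $C\omega(\varepsilon)$. Finally, $\mathfrak K_\varepsilon(t)\langle\nu_0,\chi\rangle\le C\mathfrak K(t/\varepsilon)$, while $\mathfrak K(z)+\int_z^\infty\mathfrak K\le C/(1+z)$ and $\|U_t(\varepsilon)\|_p\le C$. ∎

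### 4.2 Deterministic Inputs – Proof of Proposition 2.4

Let $\mathcal I$ be the set of absolutely continuous $I$ with $I_0=0$ and $\int_0^T\dot I^4\le M$. It is a compact convex subset of $C[0,T]$. A superscript $I$ will refer to the response to $(\dot I,0)$. For these inputs, the estimates above hold with $\lambda=0$ and all $v\in(0,1]$.

**Lemma 4.4** (Deterministic responses). *For $I\in\mathcal I$, the function $F^I$ has a continuous derivative $f^I$. Uniformly in $I$,*
$$
f^I\le C,\qquad|f^I(t)-U^I_t(v)|\le Cv^{1/4},\qquad|f^I(t)-f^I(s)|\le C|t-s|^{1/4}.\tag{4.7}
$$
*The map $I\mapsto f^I$ is continuous from $\mathcal I$ to $C[0,T]$. If $H$ is Lipschitz and $S\le T$, any two elements of $\mathcal I$ satisfying $\dot I=H(f^I)$ on $[0,S]$ coincide there.*

*Proof.* Summing (4.4) over dyadic scales shows that $f^I(t):=\lim_{v\downarrow0}U_t^I(v)$ exists. Together with Lemma 4.1 and (4.6), it also gives (4.7). By Lemma 4.3, $\mathfrak K_\varepsilon*dF^I\to f^I$ boundedly on $(0,T]$, so $dF^I=f^Idt$. Lemma 3.1 shows that $I\mapsto U^I_t(v)$ is continuous. The continuity of $I\mapsto f^I$ then follows from (4.7).

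Let $I^1,I^2$ be two solutions on $[0,S]$. Their derivatives are bounded there. Put
$$
\Delta=\nu^{I^1}-\nu^{I^2},\qquad \mathsf d(t)=\sup_{s\le t}\,\sup_{v\le1}\,v^{-1/2}\langle|\Delta_s|,G_v\rangle.
$$
The function $\mathsf d$ is bounded by Lemma 4.1, and $|\dot I^1-\dot I^2|\le C|f^{I^1}-f^{I^2}|\le C\mathsf d$.

By the Cameron–Martin formula and Pinsker's inequality, the laws of $I^1+W$ and $I^2+W$ on $[0,t]$ are within $C\mathsf d(t)$ in total variation. Condition on $\mathcal M$, and note that $\sum_{\tau_k\le t}p_{\rm ref}(t-\tau_k)\le\|p_{\rm ref}\|_\infty\bar J$. It follows that
$$
\|\Delta_t\|_{\rm TV}+|\mathfrak r^{I^1}_t-\mathfrak r^{I^2}_t|\le C\mathsf d(t).\tag{4.8}
$$

Let $\psi$ be odd and measurable with $|\psi|\le v^{-1/2}G_v$, and let $\phi_w=G_w*\psi$. Then
$$
|\phi_w|+\sqrt w\,|\phi_w'|\le C(v+w)^{-1/2}G_{2(v+w)}.
$$
For $w\le v$ this is immediate. For $w\ge v$, write $\psi=\Psi'$ with $|\Psi|\le CG_v$. Subtract the two versions of (4.2), regularized at $w=0$ as before. Gaussian weights of variance at most $1$ are controlled by $\mathsf d$, and the others by (4.8). Taking the supremum over $\psi$ and $v$, we find
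$$
\mathsf d(t)\le C\int_0^t(t-u)^{-1/2}\mathsf d(u)\,du.
$$
Hence $\mathsf d=0$ on $[0,S]$. ∎

Any two regular solutions correspond to elements of $\mathcal I$ once $M$ is large, so uniqueness in Proposition 2.4 follows. For existence, apply Schauder's theorem to the continuous map $I\mapsto\int_0^\cdot H(f^I)$. If $H$ is bounded, this map preserves $\mathcal I$ when $M\ge T\|H\|_\infty^4$. In general, take $M=1$. The bound on $f^I$ is then uniform over $T\le1$, so the map preserves $\mathcal I$ for small $T$. ∎

## 5 Convergence in the Critical Window

### 5.1 Averaging across Scales

We now let the correlation depend on the rate. Consider an input satisfying (4.1), with $\rho_t=\lambda r_t$ and $r_t\in[0,1]$. Suppose that $r_t=r(\mathfrak f_t)$ for $t<\zeta$, where $\zeta$ is a stopping time. Define the logarithmic clock
$$
q(w)=\lambda^2\log(1+w/\varepsilon),
$$
which is uniformly bounded for $w\le1$.

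**Proposition 5.1** (Conditional law of the rate). *Let $g\in\mathcal G$, $\varepsilon\le\eta\le1/4$ and $\eta\le t_0\le T$. Put $s_0=t_0-\eta$ and $p_0=\mathbb P(s_0<\zeta\le t_0)$. Then*
$$
\mathbb E\Big[\mathbf 1_{\{\zeta>s_0\}}\Big|\mathbb E[g(\mathfrak f_{t_0})\mid\mathcal F_{s_0}]-g_{q(\eta)}\big(U_{s_0}(\eta)\big)\Big|\Big]\le C\Big(\omega(\eta)+\frac\varepsilon\eta+p_0\Big).
$$

*Proof.* Write $A=\{\zeta>s_0\}$ and $\omega=\omega(\eta)$. For $s_0\le s\le t\le t_0$, define
$$
e_g(s,t)=\mathbb E\Big[\mathbf 1_A\Big|\mathbb E[g(U_t(\varepsilon))\mid\mathcal F_s]-g_{q(t-s)}\big(U_s(t-s+\varepsilon)\big)\Big|\Big].
$$
Let $\mathsf e_g(w)$ be the supremum of $e_g(s,t)$ over such pairs with $t-s\le w$. By Lemma 4.3 and (4.4), it suffices to prove $\mathsf e_g(\eta)\le C(\omega+p_0)$.

**Step 1: reduction to a stochastic exponential.** Fix $s\le t$. For $u\in[s,t]$, put
$$
N_u=U_u(t-u+\varepsilon),\qquad k_u=\Big(\frac{2}{\pi(t-u+\varepsilon)}\Big)^{1/2}.
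$$
By (4.2), (4.3) and (4.5),
$$
N_u=N_s+\int_s^u\rho_{u'}k_{u'}(N_{u'}+E_{u'})\,dW^0_{u'}+\tilde E_u,\qquad\|E_u\|_2+\|\tilde E_u\|_2\le C\omega.
$$
Let $Z$ solve $dZ_u=\rho_uk_uZ_u\,dW^0_u$ with $Z_s=N_s$. Since $\int_s^t\lambda^2k_u^2\,du\le C$, the Itô isometry and Grönwall's inequality give
$$
\sup_{s\le u\le t}\|N_u-Z_u\|_2\le C\omega.\tag{5.1}
$$

**Step 2: Itô's formula along the flow.** Put $\Pi_q(a)=a^2g_q''(a)$. The process $Z$ is either positive or identically zero. Apply Itô's formula to $g_{q(t-u)}(Z_u)$ and use (2.2). This gives
$$
\begin{aligned}
&\mathbb E[g(Z_t)\mid\mathcal F_s]-g_{q(t-s)}(N_s)\\
&\qquad=\frac1\pi\int_0^{t-s}\mathbb E\Big[\Pi_{q(w)}(Z_{t-w})\big(r_{t-w}^2-\theta_{q(w)}(Z_{t-w})\big)\,\Big|\,\mathcal F_s\Big]\,dq(w).
\end{aligned}\tag{5.2}
$$
The integrand is bounded. The range $w\ge(t-s)/2$ has $dq$-mass at most $\lambda^2\log2$, so it contributes at most $C\omega$.

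**Step 3: closing the estimate.** For $w\le(t-s)/2$, put $u=t-w$ and $u'=t-2w\ge s$. The variable $a=U_{u'}(w+\varepsilon)$ is $\mathcal F_{u'}$-measurable. By (5.1) and (4.6), $\|Z_u-a\|_2\le C\omega$. By Lemma 4.3,
$$
\mathbb E\big[\mathbf 1_A\,|r_u^2-r^2(U_u(\varepsilon))|\big]\le p_0+C\Big(\omega+\frac{\varepsilon}{\varepsilon+u}\Big).
$$
The functions $\Pi_q$ and $\theta_q$ are bounded and Lipschitz. At the cost of these errors, we may thus replace the random variable inside the conditional expectation on the right of (5.2) by
$$
\Pi_{q(w)}(a)\big(r^2(U_u(\varepsilon))-\theta_{q(w)}(a)\big).
$$
Condition first on $\mathcal F_{u'}$. The contribution of this expression, in $L^1$ on $A$, is at most $Ce_{r^2}(u',u)\le C\mathsf e_{r^2}(w)$.

Moreover,
$$
\int_0^t\frac{\varepsilon\,dq(w)}{\varepsilon+t-w}=\frac{2\lambda^2\varepsilon}{t+2\varepsilon}\log(1+t/\varepsilon)\le2\lambda^2.
$$
Using (5.1) once more to replace $g(Z_t)$ by $g(N_t)$, we obtain
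$$
\mathsf e_g(w)\le C(\omega+p_0)+C\int_0^w\mathsf e_{r^2}(w')\,dq(w'),\qquad w\le\eta.
$$
For $g=r^2$, Grönwall's inequality gives $\mathsf e_{r^2}(\eta)\le C(\omega+p_0)$. Substituting this back gives the same bound for every $g\in\mathcal G$. ∎

### 5.2 Closing the Feedback Loop – Proof of Theorem 2.5

Write $H=\mathcal R_\Lambda h$ and choose
$$
M=1+\Lambda+\int_0^T\mathcal R_\Lambda(h^4)(f(t))\,dt.
$$
By Jensen's inequality, $I^*=\int_0^\cdot H(f)$ belongs to $\mathcal I$. With $\inf\emptyset=\infty$, define
$$
\zeta=\inf\Big\{t\le T:\int_0^th(\mathfrak f_s^\varepsilon)^4ds\ge M\Big\},\qquad I^\varepsilon_t=\int_0^{t\wedge\zeta}h(\mathfrak f_s^\varepsilon)\,ds.
$$
Then $I^\varepsilon\in\mathcal I$, and the input $(\dot I^\varepsilon,\lambda r(\mathfrak f^\varepsilon))$ satisfies (4.1) for small $\varepsilon$. We mark its response with a tilde. This response agrees with $(\nu^\varepsilon,F^\varepsilon)$ up to time $\zeta$, so Proposition 5.1 applies to it.

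**Step 1: the noise disappears at fixed scales.** We claim that, for each $t$ and each bounded continuous $\phi$,
$$
\mathbb E\big|\langle\tilde\nu_t-\nu_t^{I^\varepsilon},\phi\rangle\big|+\mathbb E\big|\tilde F_t-F_t^{I^\varepsilon}\big|\to0.\tag{5.3}
$$
Here $(\nu^{I^\varepsilon},F^{I^\varepsilon})$ is the deterministic response map evaluated at the random path $I^\varepsilon$. Equivalently, it is obtained by conditioning on $W^0$ the neuron driven by $I^\varepsilon+W$.

Since $\lambda\to0$, the two driving paths differ by a process tending uniformly to zero in probability. Take a subsequence along which $I^\varepsilon$ converges in law in the compact set $\mathcal I$. The two paths and the marks then converge jointly to $(I+W,I+W,\mathcal M)$, with $I,W,\mathcal M$ independent. Lemma 3.1, the continuous mapping theorem and $J_t\le\bar J$ give (5.3).

**Step 2: a law of large numbers.** Fix $g\in\mathcal G$ and a small $\eta>0$. We have $q(\eta)\to\Lambda$, so $g_{q(\eta)}\to\mathcal R_\Lambda g$ uniformly by (2.2). Proposition 5.1, (5.3) and (4.7) give, for $t\in[\eta,T]$,
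$$
\begin{aligned}
&\mathbb E\Big[\mathbf 1_{\{\zeta>t-\eta\}}\Big|\mathbb E[g(\tilde{\mathfrak f}_t)\mid\mathcal F_{t-\eta}]-\mathcal R_\Lambda g\big(f^{I^\varepsilon}(t)\big)\Big|\Big]\\
&\qquad\le C\eta^{1/4}+C\,\mathbb P(t-\eta<\zeta\le t)+o(1).
\end{aligned}\tag{5.4}
$$
The last term is bounded, and it tends to zero with $\varepsilon$ for fixed $t$ and $\eta$. The probability on the right has integral at most $\eta$ over $t$.

The variables $D_t=g(\tilde{\mathfrak f}_t)-\mathbb E[g(\tilde{\mathfrak f}_t)\mid\mathcal F_{t-\eta}]$ are bounded, and they are orthogonal at times more than $\eta$ apart. Hence $\|\int_\eta^tD_s\,ds\|_2\le C\sqrt\eta$. Using a grid of mesh $\eta^{1/4}$, we get $\mathbb E\sup_t|\int_\eta^tD_s\,ds|\le C\eta^{1/4}$.

Integrate (5.4), let $\varepsilon\downarrow0$, and then let $\eta\downarrow0$. We obtain
$$
\mathbb E\sup_{t\le\zeta\wedge T}\Big|\int_0^t\Big(g(\mathfrak f^\varepsilon_s)-\mathcal R_\Lambda g\big(f^{I^\varepsilon}(s)\big)\Big)ds\Big|\to0.\tag{5.5}
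$$
A continuous $g$ of polynomial growth can be approximated by elements of $\mathcal G$ in the norm $\sup_a|g(a)|/(1+a^p)$, for $p$ large. By the moment bounds for $\tilde{\mathfrak f}$ and $\Xi$, (5.5) extends to all such $g$.

**Step 3: identification of the limit.** Let $(I,S)$ be a limit in law of $(I^\varepsilon,\zeta\wedge T)$ along a subsequence. Taking $g=h$ in (5.5), and using the continuity of $I\mapsto f^I$, we find that $\dot I=H(f^I)$ on $[0,S]$. By Lemma 4.4, $I=I^*$ on $[0,S]$, and so $f^I=f$ there.

Now take $g=h^4$. Along the same subsequence,
$$
\int_0^{\zeta\wedge T}h(\mathfrak f^\varepsilon_s)^4ds\ \Longrightarrow\ \int_0^S\mathcal R_\Lambda(h^4)(f(s))\,ds\le M-1.
$$
The left side equals $M$ on $\{\zeta\le T\}$. Therefore $\mathbb P(\zeta\le T)\to0$, and $I^\varepsilon\to I^*$ in probability.

Assertion (3) now follows from (5.5). Assertion (1) follows from (5.3) and Lemma 3.1. The convergence of $F^\varepsilon$ is uniform because these functions are monotone and the limit is continuous.

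**Step 4: finite-dimensional distributions.** For $g\in\mathcal G$ and $t>0$, Step 3 and (5.4) give
$$
\lim_{\eta\downarrow0}\,\limsup_{\varepsilon\downarrow0}\,\mathbb E\Big|\mathbb E[g(\mathfrak f^\varepsilon_t)\mid\mathcal F_{t-\eta}]-\mathcal R_\Lambda g(f(t))\Big|=0.
$$
Let $g^1,\dots,g^m\in\mathcal G$. Apply this at $t_m$ with $\eta<t_m-t_{m-1}$, and continue backwards. We obtain
$$
\mathbb E\prod_{i=1}^mg^i(\mathfrak f^\varepsilon_{t_i})\to\prod_{i=1}^m\mathcal R_\Lambda g^i(f(t_i)).
$$
Since $\mathcal G$ contains $C_c^\infty([0,\infty))$, this proves (2). ∎

## 6 Collapse of the Transmission Rate

We return to an arbitrary input with $\mathbb E\int_0^T|\mathfrak h_t|dt\le M$. The correlation is no longer assumed small, so the boundary profile need not be linear.

For $n\ge1$, put $\kappa=2^n$, $z=\kappa^2/2$ and
$$
A_n(t)=z\langle\nu_t,e^{\kappa x}\rangle.
$$
By (3.2),
$$
dA_n=z(A_n\,dt-dF)+\kappa A_n(\mathfrak h\,dt+\rho\,dW^0)+R_n\,dt,\qquad|R_n|\le C_0(\kappa A_n+1).\tag{6.1}
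$$
Here $R_n=z\kappa\langle\nu,\beta e^{\kappa x}\rangle+z\langle\mu_{\rm res},e^{\kappa x}\rangle\mathfrak r$. Its bound follows by splitting the first integral at $x=-1$ and using (3.1). We write $\hat a=a/(1+a)$ for $a\ge0$.

### 6.1 A Square Function Estimate

**Proposition 6.1** (Summability over scales). *We have*
$$
\sum_{n\ge1}\mathbb E\int_0^T\rho_t^2\,\hat A_n(t)^2\,dt\le C.
$$

*Proof.* Write $A=A_n$ and $A^+=A_{n+1}$, and note that $A^+\le4A$. With $\delta=\kappa^{-1/2}$, define
$$
D=(\tfrac43+\delta)A-\tfrac13A^+.
$$
Then $D\ge\delta A$, and
$$
\tfrac34D+\tfrac14A^+=(1+\tfrac34\delta)A.\tag{6.2}
$$
This combination almost cancels $dF$, and what remains has a favourable sign. Indeed, (6.1) gives
$$
dD=z(D-A^+)\,dt+\kappa(D-\tfrac13A^+)(\mathfrak h\,dt+\rho\,dW^0)+\tilde R\,dt-\delta z\,dF,
$$
with $|\tilde R|\le C(\kappa A+1)$. Put
$$
y=\frac{A^+-D}{1+D},\qquad m=\frac{D-\frac13A^+}{1+D}.
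$$
We have $|m|\le C/\delta$ and $|\tilde R|/(1+D)\le C\kappa/\delta$.

Apply Itô's formula to the non-negative process $\log(1+D)$, drop the $dF$ term, and divide by $z$. This yields
$$
\mathbb E\int_0^T(y+\rho^2m^2)\,dt\le\frac{\log(1+3z)}z+\frac C{\kappa\delta}\le C\kappa^{-1/2}.\tag{6.3}
$$

We claim that
$$
y+\rho^2m^2\ge\log(1+y)+\tfrac1{15}\rho^2\hat A^2.\tag{6.4}
$$
Suppose first that $A^+\le2D$. Then $A\le\frac54D$ by (6.2), so $m\ge\frac13\hat D\ge\frac4{15}\hat A$. Together with $y\ge\log(1+y)$, this gives (6.4).

Suppose instead that $A^+>2D$. Then $A\le\frac58A^+$, so
$$
y\ge\frac{A^+/2}{1+A^+/2}\ge\tfrac45\hat A.
$$
The function $y-\log(1+y)$ is increasing for $y\ge0$, and it is at least $y^2/4$ on $[0,1]$. It is therefore at least $\frac4{25}\hat A^2$, which again gives (6.4).

Finally, $1+y=(1+A^+)/(1+D)$. By (6.2) and the concavity of the logarithm,
$$
\log(1+y)\ge\tfrac43\big(\log(1+A^+)-\log(1+A)\big)-\delta.
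$$
Combining this with (6.3) and (6.4), we get
$$
\tfrac1{15}\,\mathbb E\int_0^T\rho^2\hat A_n^2\,dt\le\tfrac43\,\mathbb E\int_0^T\big(\log(1+A_n)-\log(1+A_{n+1})\big)dt+C2^{-n/2}.
$$
The sum over $n$ telescopes, and $A_1\le2$. ∎

**Lemma 6.2** (Firing in the near future). *For $s\le T-1/z$, put $\Phi_s=1\wedge z(F_{s+1/z}-F_s)$. Then*
$$
\mathbb E[\Phi_s\mid\mathcal F_s]\le C\hat A_n(s)+\frac Cz+\kappa\,\mathbb E\Big[\int_s^{s+1/z}|\mathfrak h_u|\,du\,\Big|\,\mathcal F_s\Big].
$$

*Proof.* Let $E_u=\exp\big(-\int_s^u(z+C_0\kappa+\kappa|\mathfrak h_{u'}|)\,du'\big)$. By (6.1),
$$
d(EA_n)\le-zE\,dF+C_0\,du+\kappa\rho EA_n\,dW^0.
$$
Hence
$$
\mathbb E\Big[z\int_s^{s+1/z}E\,dF\,\Big|\,\mathcal F_s\Big]\le A_n(s)+C_0/z.
$$
Unless $\kappa\int_s^{s+1/z}|\mathfrak h|>1$, the factor $E$ is bounded below by a positive constant on $[s,s+1/z]$. Markov's inequality gives the claim with $A_n$ in place of $\hat A_n$. Since $\Phi_s\le1$, we may replace $A_n$ by $1\wedge A_n\le2\hat A_n$. ∎

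### 6.2 Exclusion and Collapse – Proofs of Theorems 2.6 and 2.7

*Proof of Theorem 2.6.* We may assume that $\varepsilon$ is small. Let $\mathcal T$ be the set of times in the statement, and write $|\cdot|$ for Lebesgue measure. There are at least $cL$ integers $n$ with $\varepsilon^{-1/16}\le2^n\le\varepsilon^{-1/8}$. By Proposition 6.1, one of them satisfies
$$
\mathbb E\int_0^T\rho^2\hat A_n^2\,dt\le C/L.\tag{6.5}
$$
Fix this $n$.

By (3.1) and the first moment of $\mathfrak K$,
$$
\int_{s+\sqrt\varepsilon}^{s+1/z}\mathfrak f_u\,du\le F_{s+1/z}-F_s+F_s\int_{\varepsilon^{-1/2}}^\infty\mathfrak K\le F_{s+1/z}-F_s+C\sqrt\varepsilon.
$$
Since $z\sqrt\varepsilon\le1/\kappa$ and $a\le1$, it follows that
$$
\Phi_s\ge az\,\big|\mathcal T\cap[s,s+1/z]\big|-C/\kappa.\tag{6.6}
$$
Cover $[0,T]$ by $\lceil zT\rceil$ consecutive intervals $Q_j$ of length $1/z$. The Cauchy–Schwarz inequality gives
$$
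z\int_{\mathcal T}\big|\mathcal T\cap[s,s+1/z]\big|\,ds\ge\frac z2\sum_j|\mathcal T\cap Q_j|^2\ge\frac{|\mathcal T|^2}{2(T+1)}.
$$

Integrate (6.6) over $s\in\mathcal T\cap[0,T-1/z]$. Omitting the final interval costs at most $1/z$. The event $\{s\in\mathcal T\}$ belongs to $\mathcal F_s$, so Lemma 6.2 and (6.5) give
$$
a\,\mathbb E|\mathcal T|^2\le C\,\mathbb E\int_{\mathcal T}\hat A_n\,ds+\frac C\kappa\le\frac Cb\,\mathbb E\int_0^T\rho\hat A_n\,ds+C\varepsilon^{1/16}\le\frac C{b\sqrt L}.
$$
Jensen's inequality completes the proof. ∎

*Proof of Theorem 2.7.* By (3.1), the inputs $\mathfrak h=h(\mathfrak f^\varepsilon)$ are bounded in $L^1(0,T)$, uniformly in $\varepsilon$. Fix $a\in(0,1)$ and let $r_a=\min_{[a,1/a]}r>0$. Theorem 2.6 with $b=\lambda r_a$ and Markov's inequality give
$$
\mathbb E\operatorname{Leb}\{t\le T:\mathfrak f_t^\varepsilon\ge a\}\le C(a^2r_a^2\lambda^2L)^{-1/4}+a\,\mathbb E\bar J.
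$$
Letting $\varepsilon\downarrow0$ and then $a\downarrow0$ shows that $\mathfrak f^\varepsilon\to0$ in measure.

The function $\tilde h(a)=h(a)-h(0)-\alpha a$ is Lipschitz, sublinear and zero at the origin. For each $\eta>0$, it therefore satisfies $|\tilde h(a)|\le\eta a+C_\eta(1\wedge a)$. Together with (3.1), this proves (2.4).

Finally, let $\alpha=0$ and $\lambda\to\lambda_0$. Put $\rho_0=\lambda_0r(0)$. By (2.4) and Doob's inequality, the driving paths in (2.1) converge uniformly in probability to
$$
h(0)\,t+\rho_0W^0_t+\sqrt{1-\rho_0^2}\,W_t.
$$
By Lemma 3.1 and $J_t\le\bar J$, the variables $\phi(X_t)\mathbf 1_{\{X_t<0\}}$ and $J_t$ converge in $L^1$. So do their conditional expectations given $W^0$. The convergence of $F^\varepsilon$ is uniform by monotonicity and the continuity of the limit. ∎
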